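# Accelerated Bregman Augmented Lagrangian Method and Its Optimal Newton Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Newton steps are needed to solve a convex quadratic program with many linear inequality constraints. We construct an accelerated Bregman augmented Lagrangian method (BALM) whose error after $T$ Newton steps in total is $\tilde O(T^{-3/2-1/p})$, when constraint violation is measured in an averaged $\ell_p$ norm and the multiplier is bounded in the dual norm. The same method minimizes any average of convex Lipschitz losses of linear forms, including the hinge and absolute losses, in $\tilde O(\varepsilon^{-2/5})$ Newton steps. For finite $p$, these bounds do not depend on the numbers of variables and constraints, and they improve on the $\tilde O(\varepsilon^{-2/3})$ bound given by ball-oracle acceleration. No triangle scaling assumption is needed. A matching lower bound shows that every one of these exponents is optimal among deterministic algorithms that access the constraint matrix through Newton systems.

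## 1 Introduction

We consider convex programs with linear inequality constraints,

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax\le b, \tag{1}$$

and their soft-constrained counterparts,

$$\min_{x\in\mathbb R^n}\ f(x)+\sum_{i=1}^m\pi_i\,\ell_i(a_i^\top x). \tag{2}$$

Here $f(x)=\frac12x^\top Qx+c^\top x$ with $Q\succeq0$, and the rows $a_i$ of $A$ have Euclidean norm at most one. The positive weights $\pi_i$ sum to one, and the losses $\ell_i$ are convex and Lipschitz. Examples include linear and quadratic programming, support vector machines, and robust and quantile regression.

The augmented Lagrangian method is the proximal point method applied to the dual [2]. Replacing its Euclidean distance by a Bregman divergence gives BALM [3], of which the exponential multiplier method [4] is the best-known instance. A main reason for this replacement is that the subproblems become twice differentiable, so Newton's method applies to them.

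Yan and He [1] proved primal rates for BALM and accelerated it in the manner of Güler [5]. Their work leaves two gaps. The acceleration assumes the triangle scaling property [6], which the entropy does not satisfy. Their rates also count outer iterations only, and they leave the total complexity as a question for future work. The second gap matters because a large proximal parameter makes the outer rate arbitrarily fast while making the subproblems harder. To learn what smoothness and acceleration gain together, one has to count Newton steps.

Let $R$ bound the norm of a solution. Let $\rho$ bound the multiplier in (1), or the Lipschitz constants in (2), and put $\kappa=\rho R/\varepsilon$. Interior point methods take $\tilde O(\sqrt m)$ or $\tilde O(\sqrt n)$ Newton steps [7, 8]. To our knowledge, the best previous bound without polynomial dependence on $m$ or $n$ is $\tilde O(\kappa^{2/3})$. It follows by applying the ball-oracle acceleration of Carmon et al. [9] to a smoothed penalty.

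**Our contributions.**

1. We give an acceleration scheme for an entropy-type kernel that needs no triangle scaling. The resulting augmented Lagrangian has a stable Hessian.

2. We prove that the resulting method solves (1) in $\tilde O(\kappa^{2p/(3p+2)})$ Newton steps when violation is measured in the averaged $\ell_p$ norm. It solves (2) in $\tilde O(\kappa^{2/5})$ steps, and in $\tilde O((\rho^2/\mu\varepsilon)^{1/5})$ steps if $f$ is $\mu$-strongly convex.

3. We prove that the exponent $2p/(3p+2)$ is optimal for every $p\in[1,\infty]$, even for linear feasibility, and that $2/5$ is optimal for (2). The lower bound covers all deterministic algorithms, with arbitrary weights in their Newton systems.

| Problem | Previous bound | Optimal bound, up to logarithms |
|---|---|---|
| (2), or (1) with mean violation | $\kappa^{2/3}$ | $\kappa^{2/5}$ |
| (1) with root-mean-square violation | $\kappa^{2/3}$ | $\kappa^{1/2}$ |
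| (1) with averaged $\ell_p$ violation | $\kappa^{2/3}$ | $\kappa^{2p/(3p+2)}$ |

**Related work.** Laude [10] gives a joint analysis of the outer and Newton iterations of an unaccelerated proximal BALM, using metric subregularity for fast outer rates. Bullins and Peng [11] obtained the accuracy dependence $\varepsilon^{-4/5}$ for $\ell_\infty$ regression and soft-margin support vector machines. The exponent $2/3$ of [9] persists in recent work on robust regression [12] and matrix games [13]. For games it is optimal under matrix-vector access [14]. Second-order oracle bounds for minimax problems, such as [15], count a different operation, namely a subproblem constrained to the primal and dual domains. For (1), that subproblem is not a linear system.

Bregman gradient methods cannot be accelerated in general [16], even for the entropy on the simplex [17]. Recent positive results, such as [18], depend on additional geometric quantities. Our acceleration comes from integrability of the multiplier, and it disappears at $p=\infty$.

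Several ingredients of our proofs are known. We use the coupling of accelerated dual averaging [19, 1] and the analysis of time-varying regularizers [20]. Sums of an entropy and a logarithmic barrier appear in bandit algorithms [21]. The inner solver uses quasi-self-concordance [22] and a decreasing ridge term, as in [23]. The lower bound is a resisting-oracle argument [24, 14], combined with the vertex argument of discrepancy theory [25].

Section 2 sets up the problem. Sections 3 and 4 develop the acceleration scheme and the outer method. Section 5 bounds the total number of Newton steps, and Section 6 proves the lower bound.

## 2 Preliminaries: Newton steps and saddle point formulation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$. On the constraint space we use

$$\langle u,r\rangle=\sum_i\pi_iu_ir_i,\qquad \|r\|_p=\Big(\sum_i\pi_i|r_i|^p\Big)^{1/p},\qquad \|r\|_\infty=\max_i|r_i|.$$

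Fix $p\in[1,\infty]$, let $1/p+1/q=1$, and define $\alpha$ and $\bar p$ by

$$\frac1\alpha=\frac32+\frac1p,\qquad \bar p=\min\{p,\ \ln(1/\min_i\pi_i)\}.$$

Scalar functions act coordinatewise on vectors.

A **Newton query** specifies $\sigma>0$, a diagonal matrix $D\succeq0$, and vectors $g,w$. It returns

$$x=(Q+\sigma I+A^\top DA)^{-1}(g+A^\top w)\qquad\text{and}\qquad Ax. \tag{3}$$

Taking $D=0$ gives products with $A$ and $A^\top$. We work in exact real arithmetic. Each Newton step of our method uses $O(1)$ queries, together with products with $Q$, vector operations, and the solution of scalar monotone equations.

**Assumption 1.** We are given $R,\rho>0$ and $0<\varepsilon\le\rho R$.

- For (1), the function $f(x)+\langle\lambda,Ax-b\rangle$ has a saddle point $(x^*,\lambda^*)$ on $\mathbb R^n\times\mathbb R^m_+$ with $|x^*|\le R$ and $\|\lambda^*\|_q\le\rho$. We put $P(x)=f(x)+\rho\|[Ax-b]_+\|_p$.
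- For (2), each loss is $\rho$-Lipschitz, and there is a minimizer with $|x^*|\le R$. We let $P$ be the objective and set $p=1$.

In both cases $P^*:=P(x^*)=\min P$. In (1), the multiplier of constraint $i$ in the usual unweighted convention is $\pi_i\lambda_i^*$. For example, if those multipliers have known positive upper bounds, one can take $p=1$, let $\rho$ be the sum of the bounds, and take $\pi$ proportional to them.

By rescaling, we assume in the proofs that $R=\rho=1$, so $\varepsilon=1/\kappa$. Set

$$\theta=\varepsilon^\alpha/64.$$

We now express both problems through a Lagrangian

$$L(x,\lambda)=f(x)+\omega\langle\lambda,Ax-b\rangle,$$

a dual domain $\Lambda$, and a set of comparison points $\mathcal U\subseteq\Lambda$.

**Problem (1).** Feasibility of $x^*$ gives $b_i\ge-1$. If $b_i>1$, then $\lambda_i^*=0$. Replacing such a $b_i$ by $1$ preserves the saddle point and can only increase the violation. After this replacement, take

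$$\Lambda=\mathbb R_+^m,\qquad \omega=\theta^{-1/q},\qquad \mathcal U=\{u\ge0:\|u\|_q\le\theta^{1/q}\},\qquad u^*=\lambda^*/\omega.$$

**Problem (2).** Interpolate $\ell_i$ linearly on a grid $\{t_j\}$ of $[-1,1]$ with spacing at most $\varepsilon/48$. Extend the interpolant with slope $-1$ on the left and $1$ on the right. The result dominates $\ell_i$ everywhere and exceeds it by at most $\varepsilon/48$ on $[-1,1]$. It is an affine function plus $2\sum_jc_{ij}[t-t_j]_+$, where $c_{ij}\ge0$ and $\sum_jc_{ij}=1$.

Absorb the affine parts into $f$. For each $c_{ij}>0$, introduce a pair of rows with residuals $a_i^\top x-t_j$ and $0$, each of weight $\pi_ic_{ij}/2$. From now on, $A,b,\pi$ refer to these rows. Take $\omega=4$, and let $\Lambda=\mathcal U$ consist of the nonnegative vectors whose two entries in each pair sum to one. Then $\max_{u\in\mathcal U}L(x,u)$ is the interpolated objective. Since $\Lambda$ is compact, the minimax theorem supplies a dual maximizer $u^*$ with no duality gap. Repeated rows and zero rows do not change the form of (3).

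In both cases we have $|b_i|\le1$, $\frac12\mathbf 1\in\Lambda$, and $1\le\omega\le4\theta^{-1/q}$. Every $u\in\mathcal U$ satisfies $\|u\|_q\le\theta^{1/q}$, and hence $\|u\|_1\le1$. For all $x$ and all $\lambda\in\Lambda$,

$$P(x)\le\max_{u\in\mathcal U}L(x,u),\qquad L(x,u^*)\ge P^*,\qquad L(x^*,\lambda)\le P^*+\frac{\varepsilon}{48}. \tag{4}$$

## 3 An acceleration scheme without triangle scaling

Let $\tau=64\theta\le1$ and $\beta_k=(1-\theta)^k$. Our kernel is a shifted entropy plus a small logarithmic barrier:

$$h(t)=(t+\tau)\ln(t+\tau)-t-\tau\ln t,\qquad h'(t)=\ln(t+\tau)-\frac\tau t.$$

The derivative is an increasing bijection from $(0,\infty)$ to $\mathbb R$. The associated divergence is

$$D_h(\lambda,y)=\langle\mathbf 1,\ h(\lambda)-h(y)-h'(y)(\lambda-y)\rangle.$$

Let $\lambda_0=\frac12\mathbf 1$, and for now let $\lambda_1,\lambda_2,\dots$ be arbitrary positive vectors. Put $z_k=\lambda_k+\tau$ and $S_0=0$. Define the proximal centers $\hat y_k$ coordinatewise by

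$$\begin{aligned}
v_k&=\min\{1,[(1+S_kz_k)/2]_+\},\\
y_k&=(1-\theta)\lambda_k+\theta v_k,\\
h'(\hat y_k)&=\ln(y_k+\tau)-(1-\theta)\tau/\lambda_k.
\end{aligned}\tag{5}$$

Once $\lambda_{k+1}$ is known, update

$$\delta_k=\ln\frac{z_{k+1}}{y_k+\tau},\qquad S_{k+1}=(1-\theta)S_k+\frac{\delta_k}\theta. \tag{6}$$

Thus momentum is applied only to the entropy part of the kernel. The point $v_k$ is the maximizer in

$$\Phi_k=\max_{0\le v\le1}\Big\{S_kv+\frac{v(1-v)}{z_k}\Big\}.$$

This is dual averaging with a regularizer whose curvature follows that of the entropy at the current iterate. The next lemma bounds the cost of changing the curvature. It takes the place of triangle scaling.

**Lemma 1.** In each coordinate,

$$\theta^2\big(\Phi_{k+1}-(1-\theta)\Phi_k\big)+\theta^2[z_{k+1}-z_k]_+\le\delta_k\big(\lambda_{k+1}-(1-\theta)\lambda_k\big)+13\theta^3.$$

*Proof.* Drop the index $k$, and mark index $k+1$ by a superscript $+$. Put

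$$w=y+\tau=(1-\theta)z+\theta(v+\tau),\qquad \mathcal D=\delta(z^+-w)\ge0,\qquad \zeta=[z/z^+-1+\theta]_+.$$

Then $\delta(\lambda^+-(1-\theta)\lambda)=\theta\delta v+\mathcal D$. Strong concavity gives

$$Sv^++\frac{v^+(1-v^+)}z\le\Phi-\frac{(v^+-v)^2}z.$$

Together with (6) and $0\le v^+(1-v^+)\le v^+$, this yields

$$\theta^2\big(\Phi^+-(1-\theta)\Phi\big)\le\theta\Big(\delta+\frac{\theta\zeta}z\Big)v^+-(1-\theta)\frac{\theta^2(v^+-v)^2}z. \tag{7}$$

*Case 1: $z^+\le z/2$.* Here $\delta\le-\ln(2(1-\theta))\le-1/2$ and $\theta\zeta/z\le\theta/z^+\le1/64$. By (7), the left side of the claim is nonpositive. The right side is nonnegative, because $\delta<0$ and

$$\lambda^+-(1-\theta)\lambda=z^+-(1-\theta)z-\theta\tau<0.$$

*Case 2: $z^+>z/2$.* Now $\mathcal D\ge\delta^2\min\{z^+,w\}\ge z\delta^2/2$ and $\zeta\le1+\theta$. Put $\xi=\theta v/z$. Maximizing the right side of (7) over $v^+\in\mathbb R$ gives

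$$\begin{aligned}
\theta^2\big(\Phi^+-(1-\theta)\Phi\big)
&\le\theta\delta v+\theta\zeta\xi+\frac{z(\delta+\theta\zeta/z)^2}{4(1-\theta)}\\
&\le\theta\delta v+\tfrac23\mathcal D+\theta\zeta(\xi+\zeta).
\end{aligned}\tag{8}$$

The second line uses $(s+t)^2\le\frac54s^2+5t^2$ and $z\ge64\theta$.

We claim that

$$\theta\zeta(\xi+\zeta)\le\tfrac14\mathcal D+10\theta^3. \tag{9}$$

This is immediate if $\zeta=0$. Otherwise let $E=e^{-\delta}-1$. Then

$$1+E=\frac wz\cdot\frac z{z^+}\ge(1-\theta+\xi)(1-\theta+\zeta),$$

so $(1-\theta)(\xi+\zeta)\le E+2\theta$. If $E\le\theta$, then $\xi+\zeta\le3.05\,\theta$, which gives (9). If $E>\theta$, then

$$\xi+\zeta\le3.05E,\qquad \zeta\le3.05\min\{1,E\}\le\frac{3.05}{\ln2}|\delta|.$$

Hence $\theta\zeta(\xi+\zeta)\le14\theta E|\delta|$. Since $\mathcal D=z^+E|\delta|\ge64\theta E|\delta|$, inequality (9) holds in this case too.

It remains to bound the growth of $z$. If $\delta\le\theta$, then $z^+\le e^\theta w\le z+3\theta$. If $\delta>\theta$, then $z^+=w+\mathcal D/\delta\le z+\theta+\mathcal D/\theta$. In either case,

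$$\theta^2[z^+-z]_+\le3\theta^3+\theta\mathcal D.$$

Combine this with (8) and (9), and use $\frac23+\frac14+\theta<1$. ∎

We next sum the one-step bounds. Define

$$s_k=h'(\lambda_{k+1})-h'(\hat y_k)=\delta_k+\tau\Big(\frac{1-\theta}{\lambda_k}-\frac1{\lambda_{k+1}}\Big).$$

For a horizon $N$, put

$$\Gamma=130+\bar p+\ln\frac1{\theta^2\beta_N}.$$

**Proposition 2.** If $u\ge0$, $\|u\|_q\le\theta^{1/q}$ and $0\le k\le N$, then

$$\sum_{j<k}\beta_{k-1-j}\big\langle s_j,\ (1-\theta)\lambda_j+\theta u-\lambda_{j+1}\big\rangle\le\theta^2\Gamma-\tfrac12\theta^2\beta_k\|z_k\|_1.$$

*Proof.* Split $u=u^\circ+u'$, where $u^\circ=\min\{u,1\}$ and $u'=[u-1]_+$. Define, coordinatewise,

$$\Psi_k=\theta^2(\Phi_k-S_ku^\circ)+\frac{\tau\theta u}{\lambda_k}+\theta^2\beta_kz_k-\theta u'\ln\frac{z_k}\tau.$$

For the barrier part of $s_k$, direct expansion gives

$$\Big(\frac{1-\theta}\lambda-\frac1{\lambda^+}\Big)\big((1-\theta)\lambda-\lambda^+\big)=\theta^2-(1-\theta)\frac{(\lambda^+-\lambda)^2}{\lambda\lambda^+}\le\theta^2.$$

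For the entropy part, (6) gives $\theta\delta_ku^\circ=\theta^2(S_{k+1}-(1-\theta)S_k)u^\circ$. Moreover, $y_k+\tau\ge(1-\theta)z_k+\theta\tau\ge z_k^{1-\theta}\tau^\theta$, so

$$\theta\delta_ku'\le\theta u'\Big(\ln\frac{z_{k+1}}\tau-(1-\theta)\ln\frac{z_k}\tau\Big).$$

These three relations and Lemma 1 imply

$$s_k\big((1-\theta)\lambda_k+\theta u-\lambda_{k+1}\big)\le(1-\theta)\Psi_k-\Psi_{k+1}+77\theta^3.$$

Initially $\Psi_0\le\theta^2(2+128u)$, and therefore $\langle\mathbf 1,\Psi_0\rangle\le130\theta^2$. By telescoping, the sum in the proposition is at most

$$130\theta^2\beta_k+77\theta^2(1-\beta_k)-\langle\mathbf 1,\Psi_k\rangle\le130\theta^2-\langle\mathbf 1,\Psi_k\rangle. \tag{10}$$

The first two terms of $\Psi_k$ are nonnegative. Where $u>1$, apply $\ln(z_k/\tau)\le z_k/\bar z+\ln(\bar z/\tau)$ with $\bar z=2u/(\theta\beta_k)$. This gives

$$\Psi_k\ge\tfrac12\theta^2\beta_kz_k-\theta u'\ln\frac u{\theta^2\beta_N},$$

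where the last term is zero if $u\le1$.

If $q=\infty$, then $u'=0$ and we are done. Otherwise $\langle\mathbf 1,u^q\rangle\le\theta$ and $u'\le u^q$. Where $u>1$, we have $\ln u\le\ln(1/\min_i\pi_i)$, and also $\ln u\le(p-1)u^{q-1}$ if $p<\infty$. Thus $u'\ln u\le\bar p\,u^q$, and

$$\langle\mathbf 1,\Psi_k\rangle\ge\tfrac12\theta^2\beta_k\|z_k\|_1-\theta^2(\Gamma-130).$$

Substitute this into (10). ∎

## 4 Accelerated BALM and its ergodic convergence

We add a geometrically decreasing ridge term to the Lagrangian:

$$L_k(x,\lambda)=L(x,\lambda)+\frac{\sigma_k}2|x|^2,\qquad \sigma_k=\omega\beta_k.$$

Let $N$ be the first index with $\sigma_N\le\varepsilon/12$, so that $\sigma_N\ge\varepsilon/24$. The proximal parameter is

$$\eta=\omega\theta^2\Gamma/\sigma_N.$$

The augmented Lagrangian at iteration $k$ is

$$F_k(x)=\max_{\lambda\in\Lambda}\Big\{L_{k+1}(x,\lambda)-\frac\omega\eta D_h(\lambda,\hat y_k)\Big\}. \tag{11}$$

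Its maximizer $\lambda^{(k)}(x)$ is unique and positive, and $\nabla F_k(x)=\nabla_xL_{k+1}(x,\lambda^{(k)}(x))$.

> **Algorithm 1: Accelerated BALM**
>
> Set $\lambda_0=\frac12\mathbf 1$, $S_0=0$ and $x_0=\arg\min_xL_0(x,\lambda_0)$. For $k=0,\dots,N-1$:
>
> 1. Compute $\hat y_k$ by (5).
> 2. Run Algorithm 2 below from $x_k$ to find $x_{k+1}$ with $|\nabla F_k(x_{k+1})|\le\theta\sigma_N$.
> 3. Set $\lambda_{k+1}=\lambda^{(k)}(x_{k+1})$, and compute $S_{k+1}$ by (6).
>
> Return $\tilde x=\dfrac{\theta}{1-\beta_N}\sum_{j<N}\beta_{N-1-j}\,x_{j+1}$.

Besides primal convergence, we need a bound on the total squared movement of the primal iterates. That bound will control the cost of the subproblems.

**Theorem 3.** Algorithm 1 satisfies

$$P(\tilde x)-P^*\le\varepsilon,\qquad \sum_{k<N}|x_{k+1}-x_k|^2\le24.$$

Moreover, $|x_k|\le6$ and $\|z_k\|_1\le12\Gamma/\beta_N$ for $0\le k\le N$.

*Proof.* Let $V_k=L_k(x_k,\lambda_k)$. Since $|\nabla_xL_k(x_k,\lambda_k)|\le\theta\sigma_N$, strong convexity and Young's inequality give

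$$L_k(x,\lambda_k)\ge V_k+\frac{\sigma_k}4|x-x_k|^2-\theta^2\sigma_N\qquad\text{for all }x. \tag{12}$$

The point $\lambda_{k+1}$ lies in the relative interior of $\Lambda$. Its optimality condition is therefore

$$\langle\eta(Ax_{k+1}-b)-s_k,\ \lambda-\lambda_{k+1}\rangle=0\qquad\text{for all }\lambda\in\Lambda.$$

Fix $u\in\mathcal U$ and take $\lambda=(1-\theta)\lambda_k+\theta u$. Because $\sigma_{k+1}=(1-\theta)\sigma_k$, we get

$$(1-\theta)L_k(x_{k+1},\lambda_k)+\theta L(x_{k+1},u)-V_{k+1}=\frac\omega\eta\big\langle s_k,(1-\theta)\lambda_k+\theta u-\lambda_{k+1}\big\rangle.$$

Apply (12) at $x_{k+1}$ and sum with the weights of Proposition 2. Using $\beta_{k-1-j}\sigma_{j+1}=\sigma_k$, we obtain

$$\begin{aligned}
&\theta\sum_{j<k}\beta_{k-1-j}L(x_{j+1},u)+\frac{\sigma_k}4\sum_{j<k}|x_{j+1}-x_j|^2+\frac{\sigma_N\beta_k}{2\Gamma}\|z_k\|_1\\
&\qquad\le V_k-\beta_kV_0+(1+\theta)\sigma_N.
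\end{aligned}$$

By (4) and (12) at $x^*$,

$$V_k\le P^*+\frac{\sigma_N}2+\frac{\sigma_k}2+\theta^2\sigma_N-\frac{\sigma_k}4|x_k-x^*|^2.$$

Since $\|\lambda_0-u^*\|_1\le3/2$ and $|b_i|\le1$,

$$V_0\ge L(x_0,u^*)+\omega\Big(\tfrac12|x_0|^2-\tfrac32(|x_0|+1)\Big)\ge P^*-3\omega.$$

The weights $\theta\beta_{k-1-j}$ sum to $1-\beta_k$. Combining the last three displays gives

$$\begin{aligned}
&\theta\sum_{j<k}\beta_{k-1-j}\big(L(x_{j+1},u)-P^*\big)+\frac{\sigma_N\beta_k}{2\Gamma}\|z_k\|_1\\
&\qquad+\frac{\sigma_k}4\Big(|x_k-x^*|^2+\sum_{j<k}|x_{j+1}-x_j|^2\Big)\le6\sigma_k.
\end{aligned}\tag{13}$$

For $u=u^*$, every term on the left is nonnegative. This proves the bounds on the movement, on $|x_k|$ and on $\|z_k\|_1$.

For general $u$ and $k=N$, convexity in $x$ gives $(1-\beta_N)(L(\tilde x,u)-P^*)\le6\sigma_N\le\varepsilon/2$. Since $\beta_N\le1/12$, maximizing over $u\in\mathcal U$ and using (4) completes the proof. ∎

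## 5 Total Newton complexity

Call a convex function $F$ **$M$-stable** if $\nabla^2F(x')\preceq e^{M|x'-x|}\nabla^2F(x)$ for all $x,x'$. We first show that the augmented Lagrangian has this property, with a constant independent of $\tau$.

**Lemma 4.** The function $F_k$ is $2\eta$-stable. Its Hessian is $Q+\sigma_{k+1}I+A^\top D(x)A$, where $D(x)\succeq0$ is diagonal. With $z(x)=\lambda^{(k)}(x)+\tau$,

$$A^\top D(x)A\preceq\omega\eta\|z(x)\|_1I,\qquad z(x')\le e^{\eta|x'-x|}z(x).$$

*Proof.* We have

$$h''(t)=\frac1{t+\tau}+\frac\tau{t^2},\qquad |h'''(t)|=\frac1{(t+\tau)^2}+\frac{2\tau}{t^3}\le2h''(t)^2.$$

For the inequality, bound $2\tau/t^3$ by $2\tau^2/t^4$ when $t\le\tau$, and by $4\tau/(t^2(t+\tau))$ when $t\ge\tau$.

Let $\bar h=h$ for problem (1), and let $\bar h(t)=h(t)+h(1-t)$ for problem (2). In both cases $|\bar h'''|\le2(\bar h'')^2$. The multiplier of a nonzero row satisfies $\bar h'(\lambda_i)=\text{const}+\eta a_i^\top x$. Its derivative with respect to $a_i^\top x$ is therefore $\eta/\bar h''(\lambda_i)\le\eta z_i$. In problem (2), the derivative of its partner $\lambda_{i'}=1-\lambda_i$ is likewise at most $\eta z_{i'}$ in absolute value.

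It follows that $D_{ii}=\omega\eta\pi_i/\bar h''(\lambda_i)$ on nonzero rows, and both displayed bounds hold. Finally, the derivative of $\ln D_{ii}$ with respect to $a_i^\top x$ has absolute value $\eta|\bar h'''|/(\bar h'')^2\le2\eta$. This proves stability. ∎

The subproblems are solved by the following path-following method.

> **Algorithm 2: Newton's method with a decreasing ridge term**
>
> The input is a $\sigma$-strongly convex, $M$-stable function $F$, a point $x^\circ$, and a tolerance $\epsilon_0$. Set $x=x^\circ$ and $t=12M|\nabla F(x^\circ)|$. While $|\nabla F(x)|>\epsilon_0$:
>
> 1. Set $\gamma=1/(10+10M|x-x^\circ|)$ and $t\leftarrow[t-\gamma(\sigma+t)]_+$.
> 2. Set $x\leftarrow x-(\nabla^2F(x)+tI)^{-1}\big(\nabla F(x)+t(x-x^\circ)\big)$.

**Lemma 5.** Let $\hat x$ minimize $F$, and let $d\ge|x^\circ-\hat x|$. Suppose $\|\nabla^2F(x)-\nabla^2F(x')\|_{\rm op}\le K$ on the ball of radius $1/M$ about $\hat x$. Then the number of steps taken by Algorithm 2 is

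$$O\Big((1+Md)\ln\Big(2+\frac{M|\nabla F(x^\circ)|}\sigma\Big)+\ln\Big(2+\frac K{M\epsilon_0}\Big)\Big).$$

*Proof.* Let $F^t=F+\frac t2|\cdot-x^\circ|^2$, with Hessian $H_t$ and minimizer $x(t)$. This function is also $M$-stable. Define the normalized Newton decrement

$$\nu_t(x)=\frac M{\sqrt{\sigma+t}}\Big(\nabla F^t(x)^\top H_t(x)^{-1}\nabla F^t(x)\Big)^{1/2}.$$

Write $\nu=\nu_t(x)$. The Newton step $\Delta$ satisfies $M|\Delta|\le\nu$, and

$$\nabla F^t(x+\Delta)=\int_0^1\big(H_t(x+s\Delta)-H_t(x)\big)\Delta\,ds. \tag{14}$$

Stability gives $\nu_t(x+\Delta)\le e^{\nu/2}(e^\nu-1)\nu$, which is at most $\nu/3$ if $\nu\le1/4$. Summing the lengths of successive Newton steps shows that $\nu\le1/4$ implies $M|x-x(t)|\le3/8$.

We claim that $\nu_t(x)\le1/12$ at the start of every iteration. The choice of $t$ ensures this initially. If step 1 changes $t$ to $t'$, then $H_{t'}\succeq(1-\gamma)H_t$ and $\sigma+t'\ge(1-\gamma)(\sigma+t)$. Hence

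$$\nu_{t'}(x)\le\frac{\nu_t(x)+\gamma M|x-x^\circ|}{1-\gamma}\le\frac{1/12+1/10}{9/10}<\frac14,$$

and step 2 restores the claim.

Comparing $F^t(x(t))$ with $F^t(\hat x)$ gives $|x(t)-x^\circ|\le d$. Thus $\gamma\ge1/(20+10Md)$. Until $t$ reaches zero, each step multiplies $\sigma+t$ by $1-\gamma$. This accounts for the first term of the bound.

Once $t=0$, the iterates stay within $1/M$ of $\hat x$, and the $j$th further step has length at most $3^{-j}/M$. By (14), the gradient after that step has norm at most $3^{-j}K/M$. This accounts for the second term. ∎

We can now prove the main result, which we state in the original units.

**Theorem 6.** Under Assumption 1, let $\kappa=\rho R/\varepsilon$.

**(a)** For problem (1), Algorithm 1 uses

$$O\Big(\kappa^{2p/(3p+2)}\,(\bar p+\ln 2\kappa)^{5/2}\Big)$$

Newton steps, where the exponent is $2/3$ for $p=\infty$. Its output satisfies

$$f(\tilde x)-f(x^*)+\rho\|[A\tilde x-b]_+\|_p\le\varepsilon.$$

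If $\rho\ge2\|\lambda^*\|_q$, then $|f(\tilde x)-f(x^*)|\le\varepsilon$ and $\|[A\tilde x-b]_+\|_p\le2\varepsilon/\rho$.

**(b)** For problem (2), Algorithm 1 returns an $\varepsilon$-minimizer in $O\big(\kappa^{2/5}\ln^{5/2}(2\kappa)\big)$ Newton steps.

The implied constants are absolute.

*Proof.* Theorem 3 gives $P(\tilde x)-P^*\le\varepsilon$. The last assertion of (a) follows, as in [1], from

$$f(\tilde x)-f(x^*)\ge-\|\lambda^*\|_q\|[A\tilde x-b]_+\|_p.$$

We count steps in the normalized units. Computing $x_0$ takes one step. The parameter choices give

$$\Gamma=\Theta(\bar p+\ln2\kappa),\qquad N=O(\theta^{-1}\ln2\kappa).$$

Since $\theta^{3/2+1/p}\le\varepsilon$, they also give

$$\eta\le\frac{96\,\Gamma\,\theta^{1+1/p}}\varepsilon\le96\,\Gamma\,\theta^{-1/2}. \tag{15}$$

Let $\hat x_k$ minimize $F_k$. The stopping rule and strong convexity imply $|x_{k+1}-\hat x_k|\le\theta$. Therefore $d_k:=|x_{k+1}-x_k|+\theta$ bounds $|x_k-\hat x_k|$. By Theorem 3,

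$$\sum_{k<N}d_k^2\le48+2\theta^2N=O(1). \tag{16}$$

Apply Lemma 5 with $M=2\eta$, $\sigma=\sigma_{k+1}$ and $\epsilon_0=\theta\sigma_N$. Put $Z_k=24\Gamma\beta_N^{-1}e^{\eta d_k}$. By Theorem 3 and Lemma 4, we have $\|z(x)\|_1\le Z_k$ both at $x_k$ and on the ball of radius $1/M$ about $\hat x_k$. We may therefore take $K=\omega\eta Z_k$. In addition,

$$\nabla F_k(x_k)=\nabla_xL_k(x_k,\lambda_k)-\theta\sigma_kx_k+\omega\sum_i\pi_i\big(\lambda_i^{(k)}(x_k)-\lambda_{k,i}\big)a_i,$$

which has norm at most $3\omega Z_k$.

Both logarithms in Lemma 5 are thus $O(\Gamma+\eta d_k)$. By (15), (16) and the Cauchy–Schwarz inequality, the total number of steps is

$$O\Big(\sum_{k<N}(1+\eta d_k)(\Gamma+\eta d_k)\Big)=O\big(\Gamma N+\Gamma\eta\sqrt N+\eta^2\big)=O\big(\Gamma^{5/2}/\theta\big).$$

Since $1/\theta=64\kappa^\alpha$, this proves both parts. ∎

**Corollary 7.** Suppose $f$ in (2) is $\mu$-strongly convex and $\varepsilon\le\rho^2/\mu$. Then an $\varepsilon$-minimizer can be found in $\tilde O((\rho^2/\mu\varepsilon)^{1/5})$ Newton steps.

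*Proof.* The loss term is $\rho$-Lipschitz, so the minimizer of $f$ has optimality gap at most $\rho^2/(2\mu)$. A point with gap at most $\Delta$ lies within $\sqrt{2\Delta/\mu}$ of $x^*$. After moving the origin to that point, Theorem 6(b) reduces the gap bound to $\Delta/2$ in $\tilde O((\rho^2/\mu\Delta)^{1/5})$ steps. Repeat, and sum the geometric series. ∎

**Discussion.** The exponent comes from a simple balance, which we describe without logarithmic factors. After $N$ outer iterations, the error is $N^{-1-1/p}/\eta$. A typical primal move has length $N^{-1/2}$, and Newton's method covers a distance $1/\eta$ per step. We can therefore take $\eta\approx\sqrt N$ and still use a bounded number of Newton steps per subproblem on average. The resulting error is $N^{-3/2-1/p}$.

## 6 A matching lower bound

In this section the algorithm knows $f$, $b$ and $\pi$, and accesses $A$ only through the queries (3). Its other computations are unrestricted. We take $f=0$ and uniform weights.

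**Theorem 8.** Let $T\ge1$, $m=40T^3+5T^2$, $n=2T+2$ and $b=-\mathbf 1/(6T\sqrt{T+1})$. For every deterministic algorithm making at most $T$ Newton queries, there is a matrix $A$ with rows of norm at most one such that:

1. The system $Ax\le b$ has a solution with $|x|\le1$.
2. The output $\tilde x$ satisfies $\|[A\tilde x-b]_+\|_p\ge\frac1{400}T^{-3/2-1/p}$ for every $p\in[1,\infty]$.

*Proof.* We may assume that exactly $T$ queries are made. We construct

$$A=-\frac C{3T},\qquad C=\sum_{t=1}^{T+1}c_te_t^\top,$$

with orthonormal vectors $e_t\in\mathbb R^n$. A query to $A$ is equivalent to a rescaled query to $C$, so we describe the answers for $C$. Partition the rows into $T$ blocks of size $40T^2+5T$, and put $r_0=\mathbf 1$.

*Construction.* Let the $t$th query be $(\sigma_t,D_t,g_t,w_t)$. Let $\mathcal V_t\subseteq\mathbb R^m$ be the orthogonal complement of

$$\mathbf 1,\qquad w_t,\qquad D_tr_{t-1},\qquad D_tc_s\ \ (s<t),\qquad y_s\ \ (s<t),$$

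where the $y_s$ are residuals from earlier rounds, defined below. This subspace has codimension at most $2t+1\le3T$. Consequently, at a vertex of its intersection with a box, at most $3T$ coordinates lie strictly between their bounds.

In block $t$, let $I_t$ consist of $5T$ indices with the smallest diagonal entries of $D_t$. Let $d$ be the largest of these entries, and let $I_t'$ be the other $40T^2$ indices of the block. We choose two vectors as vertices of polytopes, each of which contains zero.

- Let $\zeta_t$ be a vertex of the set of vectors in $\mathcal V_t$ supported on $I_t$ with entries in $[-T,T]$. At least $2T$ entries equal $\pm T$. After a change of sign if necessary, there is a set $J_t\subseteq I_t$ of size $T$ on which $\zeta_t=-T$. Also, $\zeta_t^\top D_t\zeta_t\le5T^3d$.

- Let $\xi_t$ be a vertex of the set of vectors in $\mathcal V_t$ supported on $I_t'$ with entries in $[-\frac14,T]$. Suppose $j$ of its entries on $I_t'$ exceed $-\frac14$. The entries sum to zero, so $j(T+\frac14)\ge10T^2$ and $j\ge8T$. Hence at least $5T$ entries equal $T$, and $\xi_t^\top D_t\xi_t\ge5T^3d$.

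Multiply $\xi_t$ by a factor in $[0,1]$ so that

$$\xi_t^\top D_t\xi_t=\zeta_t^\top D_t\zeta_t. \tag{17}$$

Now set

$$c_t=r_{t-1}+\xi_t+\zeta_t,\qquad r_t=\xi_t-\zeta_t.$$

Choose a unit vector $e_t$ orthogonal to $e_s$ and $g_s$ for all $s<t$. Answer the query using $C_t=\sum_{s\le t}c_se_s^\top$. If the answer is $(x_t,C_tx_t)$, put $y_t=w_t-D_tC_tx_t$. Then

$$\sigma_tx_t=g_t+C_t^\top y_t. \tag{18}$$

After the algorithm outputs $\tilde x$, set $c_{T+1}=r_T$. Choose $e_{T+1}$ orthogonal to $\tilde x$ and to all earlier $e_s$ and $g_s$. This is possible because $n=2T+2$.

*Consistency.* By (18), $x_t$ lies in the span of $g_t,e_1,\dots,e_t$. Hence $Cx_t=C_tx_t$.

Next, $r_t\in\mathcal V_t$, so (17) gives

$$r_t^\top D_tc_t=(\xi_t-\zeta_t)^\top D_t(\xi_t+\zeta_t)=0.$$

The vector $r_t$ is also orthogonal to $w_t$ and to $D_tc_s$ for $s<t$. Therefore $r_t\perp y_t$. All later $\xi_s$ and $\zeta_s$ are orthogonal to $y_t$ by construction, so $c_s\perp y_t$ for every $s>t$. It follows that $C^\top y_t=C_t^\top y_t$. By (18), every answer is the correct one for the final matrix $C$.

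*Feasibility.* Apart from the contribution of $r_0$, a row in block $t$ has nonzero coefficients only along $e_t$ and $e_{t+1}$. Each has magnitude at most $T$. The rows of $C$ therefore have norm at most $1+\sqrt2\,T\le3T$. Since the blocks are disjoint,

$$\sum_{t=1}^{T+1}c_t=\mathbf 1+2\sum_{t=1}^T\xi_t\ge\tfrac12\mathbf 1.$$

Thus the unit vector $x^*=(T+1)^{-1/2}\sum_te_t$ satisfies $Ax^*\le b$.

*Violation.* Let $J=\bigcup_tJ_t$, so that $|J|=T^2$. We have $\mathbf 1_J^\top\xi_t=0$ and $\mathbf 1_J^\top\zeta_t=-T^2$. Hence $\mathbf 1_J^\top r_t=T^2$ for $0\le t\le T$, and $\mathbf 1_J^\top c_t=0$ for $1\le t\le T$.

Since $e_{T+1}\perp\tilde x$, we get $\mathbf 1_J^\top A\tilde x=0$. The average of $A\tilde x-b$ over $J$ is therefore $1/(6T\sqrt{T+1})$. By Jensen's inequality and $m\le45T^3$,

$$\|[A\tilde x-b]_+\|_p\ge\frac{(45T)^{-1/p}}{6T\sqrt{T+1}}\ge\frac1{400}\,T^{-3/2-1/p}.\qquad∎$$

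These instances satisfy Assumption 1 with $R=\rho=1$ and $\lambda^*=0$. For $p=1$, their violation is an average of hinge losses with minimum zero, so they are also instances of (2). Both parts of Theorem 6 are therefore optimal up to logarithmic factors.

## 7 Conclusions

Up to logarithmic factors, the dimension-independent deterministic Newton complexity of problem (1) is $\kappa^{2p/(3p+2)}$, and that of problem (2) is $\kappa^{2/5}$. One accelerated Bregman augmented Lagrangian method attains all of these bounds. For quadratic objectives and Newton inner solvers, this answers the total complexity question raised in [1] and removes the triangle scaling assumption.

The lower bound does not cover randomized algorithms or algorithms that read further information about $A$, such as leverage scores. Interior point bounds remain better when the dimension is small relative to $\kappa$. We have not optimized the constants or tested the method numerically. Nonlinear and semidefinite constraints are natural next cases.
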